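# Online Learning of Autoscaling Parameters Without Uniform Mixing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Recent convergence guarantees for tuning an autoscaling policy along one trajectory require a mixing time that is bounded over all parameter values. We remove this requirement. Consider an observed finite Markov chain whose parameter lies in a cube, with a unique stationary distribution for almost every parameter and a Lipschitz stationary cost. We give an algorithm that uses no information on mixing times and whose iterates converge almost surely to a single global minimizer, with eventually nonincreasing cost. Its error bound depends on the distribution of the mixing time over the cube, rather than on its maximum. A second algorithm observes only costs and allows any state space. It needs a known smoothness bound and a mixing time that is finite almost everywhere. For every distribution of mixing times, both error bounds are minimax optimal on their respective model classes, up to logarithmic factors.**

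***Index Terms*—Autoscaling, online learning, Markov chains, mixing time, minimax rates.**

## I. Introduction

A serverless platform balances energy against latency through a few control parameters, such as the stock of warm instances and their expiration rate. The long-run cost of a parameter vector is unknown. It has to be learned from the running system, which is out of equilibrium after each change of parameter.

Kambale, Anselmi, Ardagna and Gaujal [1] address this problem with a Kiefer–Wolfowitz scheme. Their Theorem 1 states that, for an observed finite chain with a $\mathscr C^3$ stationary cost, the iterates have decreasing cost and converge almost surely to a stationary point. Its central hypothesis is uniform mixing:

$$\|P_\theta^k(x,\cdot)-m_\theta\|_1\le C_1\rho^k\quad\text{for all }\theta,x,k,\tag{1}$$

where $m_\theta$ is the stationary distribution and $\rho<1$. This hypothesis can fail when a controlled transition rate approaches zero. When it holds, its constants are set by the slowest parameter, however small the slow region is.

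### A. Contribution

We ask: *is uniform mixing needed for convergence and, if not, which feature of the mixing times determines the speed of learning?* Let the parameter range over $[0,1]^d$, let the instantaneous costs be bounded, and let the stationary cost have smoothness of order $s\ge1$.

- **Condition (1) can be deleted (Theorem 1).** For an observed finite chain, it suffices that the stationary distribution be unique for almost every parameter. Our iterates converge almost surely to a *global* minimizer. If the mixing time has a finite average $\bar H$ over the cube, the optimality gap at time $t$ is of order at most $(\bar H/t)^{s/(2s+d)}$, up to logarithms and a factor measuring the size and connectivity of the state space.
- **The state need not be finite or observed (Theorem 2).** Given a smoothness bound and an almost everywhere finite mixing time, costs alone suffice to approach the set of global minimizers. The error bound does not depend on the state space.
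- **Both rates are optimal (Theorem 3).** For every distribution of mixing times, we prove minimax lower bounds that match up to logarithmic factors.

These guarantees are for new algorithms that search the whole cube. We make no new claim about the recursion of [1].

### B. Organization

Section II discusses earlier work, and Section III describes the model. Section IV presents the algorithms and their guarantees. Section V concludes. The proofs are in Appendices A–D.

## II. Related Work

### A. Review of Learning Under Markovian Dynamics

The scheme of [1] extends the scalar method of [2]. Tadić [3] proves convergence of stochastic gradient search to a single point, under a Łojasiewicz inequality and bounds on the Poisson equation that are uniform on compact parameter sets. Liu, Li and Wai [4] obtain derivative-free rates for stationarity under uniform geometric mixing. Markovian noise has recently been studied for gradient-free methods [5] and for mirror descent [6].

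For global optimization with independent noise, the rate $t^{-s/(2s+d)}$ is known up to logarithms; see [7]. The closest work with dependent observations is by Azar, Lazaric and Brunskill [8]. We use their notion of mixing time, for which they assume a known bound valid for every parameter. For a *finite* set of policies, the same authors bound the regret in terms of the bias span of the best policy [9].

For one irreducible chain with a known finite state space, exact stationary sampling is possible without knowing the transitions [10], [11]. This offers a qualitative way around (1) in the irreducible case. It does not cover transient states, and its running time involves the time needed to visit every state. Empirical confidence intervals for the mixing time of one reversible chain are given in [12].

### B. Positioning of Our Work

To our knowledge, the minimax rate under parameter-dependent, possibly unbounded mixing times has not been determined before. We assume no continuity of the transition kernel in the parameter, no convexity and no Łojasiewicz inequality.

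Several ingredients are borrowed:

- The martingale in Lemma 1 follows Glynn and Ormoneit [13]. Lemma 2 uses a classical iteration of the strong Markov property, in the style of Khas'minskii's lemma.
- Normalizing by the path of partial sums comes from simulation output analysis [14]. Lemma 3 is a finite-sample bound of this kind, proved by a discrete analogue of Taylor's drawdown formula [15].
- Sampling longer where the noise is larger appears in [16]. Our comparison across resolutions is in the spirit of Lepski's method [17].
- Choosing among several optima by a fixed order is related to the sticky rules of [18], [19].

## III. System Description

Let $\Theta=[0,1]^d$. At each time $t$, the controller applies a *probe* $\vartheta_t\in\Theta$ and pays $C(\vartheta_t,X_t)\in[0,1]$, where $X_t\in\mathscr X$ is the state. It also announces an *iterate* $\theta_t$, its current recommendation. There is one trajectory, and the state cannot be reset.

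Let $c(\theta)$ be the long-run average cost of holding $\theta$ fixed, and let $c^*=\min_\Theta c$. The objective is to make $c(\theta_t)-c^*$ small. The controller always sees the costs. Under *state feedback*, which is the setting of [1], it also sees the states.

Fix an integer $s\ge1$. A *level-$j$ cell* is a closed dyadic cube of side $2^{-j}$ in $\Theta$. Put

$$N_j=2^{dj},\qquad \varepsilon_j=2^{-sj}.$$

We order the cells of each level so that cells with different parents inherit the order of their parents.

A *run* of length $m$ at $\theta$ holds $\theta$ for $m$ steps, and $S_k$ denotes the sum of its first $k$ costs. To *explore* is to apply a fresh uniform parameter at every step. Logarithms are in base 2. The letter $A$ denotes constants that depend only on $d$ and $s$ and may change between occurrences.

## IV. Learning Algorithm

### A. Testing an Estimate

Time is divided into epochs $n=1,2,\dots$, and we write $\ell=2n$. A test receives a parameter $\theta$, a length $m$ and a tolerance $\varepsilon$. It makes one run of length $m$ at $\theta$ and returns the estimate $\mu=S_m/m$ together with a verdict.

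**Restart test.** This test uses a set $\hat Z$ of states. For each $z\in\hat Z$, repeat the following $\ell$ times: explore until the state is $z$, then make a run of length $m$ at $\theta$. The test passes if all these runs satisfy

$$\max_{k\le m}|S_k-k\mu|\le m\varepsilon/4.$$

**Range test.** This test makes no further run. It passes if

$$R:=\max_{0\le k\le m}(S_k-k\mu)-\min_{0\le k\le m}(S_k-k\mu)\le \frac{m\varepsilon}{9\ell}.$$

### B. Search Algorithms

Put $K=256n+1$. The initial run length at level $j$ is $m_0=4n/\varepsilon_j$ for the restart test and $m_0=\lceil 2^n/(8Ks^dN_j)\rceil$ for the range test.

**Procedure Fit($j$).** Process each level-$j$ cell $Q$ in turn.

1. Draw $K$ independent *stencils*. To draw one, cut $Q$ into $s^d$ equal subcubes and translate their lower corners by a common uniform vector in $[0,2^{-j}/s]^d$.
2. For $m=m_0,2m_0,4m_0,\dots$, test every node of every stencil with length $m$ and tolerance $\varepsilon_j$. Stop after the first round in which at least $3K/4$ stencils pass at all their nodes.
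3. On each stencil, interpolate the latest estimates by a polynomial of degree less than $s$ in each variable. Let $q_Q$ be the pointwise median of the $K$ polynomials.

Return the lower semicontinuous function $q_j(\theta)=\min_{Q\ni\theta}q_Q(\theta)$. Each call is allotted exactly $2^n$ steps. It is abandoned if it needs more, and unused steps are spent arbitrarily.

Both algorithms start from any iterate and update it at the end of each epoch. Free choices of a point are resolved lexicographically.

**Algorithm 1 (state feedback), epoch $n$.**

1. Explore for $2^n$ steps. Let $\hat Z$ be the set of states seen in the second half.
2. Call Fit($j$) with the restart test for $j=1,\dots,n$. Let $J$ be the largest level that finishes. If there is none, keep the iterate and end the epoch.
3. Put $\eta=J\varepsilon_J$ and $E=\{q_J\le\min q_J+2\eta\}$. Choose $y_n\in E$ in the first level-$n$ cell that meets $E$.
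4. Replace the current iterate $\theta$ by $y_n$ if $q_J(y_n)\le q_J(\theta)-2\eta$.

The second algorithm uses a smoothness bound $L$ through

$$e_j=2d^ss^{sd}(1+L)\varepsilon_j.$$

**Algorithm 2 (costs only), epoch $n$.**

1. Hold the current iterate for $2^n$ steps.
2. Call Fit($j$) with the range test for $j=1,\dots,n$. Set $q_j=0$ if the call is abandoned.
3. Put $E_0=\Theta$ and $E_j=\{\theta\in E_{j-1}:q_j(\theta)\le\min_{E_{j-1}}q_j+2e_j\}$.
4. Choose the new iterate in $E_n$.

### C. Convergence Without Uniform Mixing

**Assumption 1** (Controlled chain). *Given the past and the probe, $X_{t+1}$ has law $P_{\vartheta_t}(X_t,\cdot)$. The kernel and the cost are jointly measurable in the parameter and the state.*

The state space is arbitrary here. In particular, the observed costs need not form a Markov process.

**Assumption 2** (Regularity). *The function $c$ is in $\mathscr C^{s-1}$, and its partial derivatives of order $s-1$ are $L$-Lipschitz for the norm $\|\cdot\|_1$.*

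For $s=1$, this says that $c$ is Lipschitz. A $\mathscr C^3$ cost, as in [1], satisfies it on $\Theta$ with $s=3$.

**Assumption 3** (Pointwise mixing). *There is a measurable $H:\Theta\to[1,\infty]$, finite almost everywhere, such that*

$$\Big|\sum_{k=0}^{m-1}\big(P_\theta^kC(\theta,\cdot)(x)-c(\theta)\big)\Big|\le H(\theta)\quad\text{for all }\theta,x,m.\tag{2}$$

We call $H(\theta)$ the mixing time. Under (1), one can take the constant $\max\{1,C_1/(1-\rho)\}$.

**Assumption 4** (Finite observed state). *The set $\mathscr X$ is finite and the state is observed. For almost every $\theta$, the kernel $P_\theta$ has a unique stationary distribution $m_\theta$, and $c(\theta)=m_\theta C(\theta,\cdot)$.*

Assumption 4 implies Assumption 3. Indeed, uniqueness gives $C(\theta,\cdot)-c(\theta)=(I-P_\theta)V$ for some vector $V$, so the sum in (2) equals $V-P_\theta^mV$. Periodicity and transient states are allowed, and $H$ may be unbounded on every open set.

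Exploration has kernel $\bar P=\int_\Theta P_\theta\,d\theta$. Under Assumption 4, each recurrent class of $\bar P$ is closed under $P_\theta$ for almost every $\theta$. Hence there is only one such class $Z$, and it supports almost every $m_\theta$. Let $B$ be the least integer that bounds both $|\mathscr X|$ and the expected time for $\bar P$ to reach any given $z\in Z$ from any state.

A *profile* of the model is a nonincreasing function $\Phi:(0,1]\to[1,\infty)$ such that

$$\operatorname{vol}\{H>\Phi(u)\}\le u\quad\text{for all }u.$$

Every model satisfying Assumption 3 has a profile, namely the upper quantile function of $H$. For $j\ge1$, define

$$T_1(j)=\frac1{\varepsilon_j^{2}}\sum_{i=1}^{N_j}\Phi\Big(\frac i{N_j}\Big),\qquad T_2(j)=T_1(j)+\frac{N_j}{\varepsilon_j}\,\Phi\Big(\frac1{N_j}\Big).$$

The corresponding rates are

$$r_a(t)=\min\big(\{1\}\cup\{\varepsilon_j:T_a(j)\le t\}\big),\qquad a=1,2.$$

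Both tend to zero. Since $T_1(j+1)\ge4^sT_1(j)$ and $T_2(j+1)\ge2^sT_2(j)$, we have, for $\lambda\ge1$,

$$r_1(t/\lambda)\le2^s\sqrt\lambda\,r_1(t),\qquad r_2(t/\lambda)\le2^s\lambda\,r_2(t).\tag{3}$$

We can now state the main result. Algorithm 1 is given none of $L$, $H$, $\Phi$ and $B$.

**Theorem 1.** *Under Assumptions 1, 2 and 4, Algorithm 1 has the following properties.*

*(i) Almost surely, $c(\theta_t)$ is eventually nonincreasing and $\theta_t$ converges to a point $\theta^*$ with $c(\theta^*)=c^*$.*

*(ii) For every profile $\Phi$ of the model and every $t\ge4$, with probability at least $1-56\log^2t/t$,*

$$c(\theta_t)-c^*\le A(1+L)B\,r_1(t)\log^3t.$$

*Almost surely, this bound holds for all large $t$.*

In particular, $\nabla c(\theta^*)=0$ if $s\ge2$ and $\theta^*$ is interior.

Suppose that $\bar H=\int_\Theta H$ is finite. The quantile function satisfies $\sum_i\Phi(i/N_j)\le N_j\bar H$, so

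$$r_1(t)\le2^s(\bar H/t)^{s/(2s+d)}.$$

This is the rate for independent noise, with time divided by the *average* mixing time.

**Remark 1.** *Part (i) extends to $\Theta=\mathbb R^d$ if the assumptions hold there and $c$ attains its minimum. Appendix C gives the modifications. The Lipschitz gradient assumed in [1] corresponds to $s=2$.*

**Remark 2.** *Part (i) says "eventually", unlike the statement in [1], and this cannot be avoided. For independent Bernoulli costs with means $1/2\pm\theta^{(i)}/4$, $1\le i\le d$, the laws of a finite history are mutually absolutely continuous. An algorithm that moves with positive probability therefore increases the cost with positive probability in one of these models.*

The next result drops Assumption 4. Algorithm 2 is given $L$, but nothing about mixing.

**Theorem 2.** *Under Assumptions 1–3, for every profile $\Phi$ of the model and every $t\ge4$, Algorithm 2 satisfies*

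$$c(\theta_t)-c^*\le A(1+L)\,r_2(t/\log^5t)$$

*with probability at least $1-56\log^2t/t$. Almost surely, this bound holds for all large $t$, and the distance from $\theta_t$ to the set of global minimizers tends to zero.*

By (3), the right-hand side is at most $A(1+L)r_2(t)\log^5t$.

### D. Optimality of the Rates

**Theorem 3.** *Fix a nonincreasing $\Phi:(0,1]\to[1,\infty)$, a time $t$ and $a\in\{1,2\}$. Consider any randomized algorithm, which may know $\Phi$ and observe the state. There is a two-state model satisfying Assumptions 1–4, with $L=1$ and profile $\Phi$, such that*

$$\mathbb P\big(c(\theta_t)-c^*\ge r_a(t)/A\big)\ge1/4.$$

*For $a=1$, the model can be chosen with $B\le\lceil8\Phi(1/2)\rceil$.*

Up to logarithms, $r_1$ is therefore the minimax rate for observed finite chains when $B$ is bounded by a fixed constant of at least $\lceil8\Phi(1/2)\rceil$. Without a restriction on $B$, the minimax rate is $r_2$.

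The two terms of $T_2$ have different origins. The first is the time needed to average out fluctuations in every cell. The second arises because a slow cell can hide a better cost behind a rare transition, and the controller does not know which cell is slow.

**Corollary 1.** *Let $\Phi(u)=hu^{-1/p}$, with $h\ge1$ and $p>0$ fixed. Up to logarithms, the two minimax rates are $t^{-1/\kappa_1}$ and $t^{-1/\kappa_2}$, where*

$$\kappa_1=2+\frac ds\max\Big\{1,\frac1p\Big\},\qquad\kappa_2=\max\Big\{\kappa_1,\ 1+\frac ds\Big(1+\frac1p\Big)\Big\}.$$

*The uniform-mixing exponent $2+d/s$ is retained exactly when $p\ge1$ in the first case, and exactly when $p\ge\max\{1,d/s\}$ in the second.*

*Proof.* We have $N_j=\varepsilon_j^{-d/s}$. The sum $\sum_{i\le N}(N/i)^{1/p}$ has order $N^{\max\{1,1/p\}}$, with an extra logarithm when $p=1$. Substitute in $T_1$ and $T_2$. ∎

By Markov's inequality, every model with $H\in L^p(\Theta)$ has such a profile.

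### E. Application to Autoscaling

The autoscaling chain of [1] is finite and observed, with $d=3$. After bounding the parameters and rescaling, Theorem 1 applies whenever its stationary distribution is almost everywhere unique and its cost is Lipschitz. Kinks caused by randomized rounding of the thresholds are permitted by taking $s=1$.

To see the effect of a vanishing rate, consider a two-state chain with cost $C(x)=x$. Suppose that it redraws its state from the Bernoulli law of mean $c(\theta)$ with probability $\theta^{(1)}$, and otherwise stays put. Its kernel is as smooth as $c$, yet (1) fails. Here one can take $H(\theta)=1/\theta^{(1)}$ and $\Phi(u)=1/u$. For $d=s=3$, both algorithms still achieve the gap $t^{-1/3}$ up to logarithms, which is optimal even under uniform mixing.

## V. Conclusion

For observed finite chains with unique stationary distributions and a Lipschitz cost, uniform mixing is not needed for almost sure convergence to a global optimum. On the classes studied here, the distribution of mixing times determines the minimax rate up to logarithms.

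The guarantees concern the recommended parameter and do not bound the cost paid while probing. The search effort grows exponentially with $d$, as Theorem 3 shows it must for global optimization. Regret bounds and the exact logarithmic factors remain open.

## Appendix A: Analysis of the Tests

All probabilities are conditional on the history at the start of the run or test. Write $H=H(\theta)$, $c=c(\theta)$ and $D_k=S_k-kc$, and index the states from the start of the run. When $H<\infty$, condition (2) shows that the martingale $M_k=\mathbb E[D_m\mid X_0,\dots,X_k]$ satisfies

$$|M_k-D_k|\le H,\qquad M_m=D_m.\tag{4}$$

Call a run *regular* if $\max_{k\le m}|D_k|\le12\sqrt{\ell Hm}$.

**Lemma 1.** *A run is regular with probability at least $1-2e^{-\ell}$.*

*Proof.* If $m\le H$, then $|D_k|\le m\le\sqrt{Hm}$. Otherwise, sample $M$ at the multiples of $w=\lceil H\rceil\le2H$ and at time $m$. There are at most $2m/H$ increments, each bounded by $w+2H\le4H$.

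By the maximal Azuma–Hoeffding inequality, all sampled values are within $8\sqrt{\ell Hm}$ of $M_0$, except with probability $2e^{-\ell}$. In that case, (4) gives $|D_k|\le8\sqrt{\ell Hm}+2H+w\le12\sqrt{\ell Hm}$ for every $k$. ∎

If all runs of a test are regular, then $|S_k-k\mu|\le24\sqrt{\ell Hm}$ in each of them. The test therefore passes when

$$m\ge96^2\ell H/\varepsilon^2\ \ \text{(restart)},\qquad m\ge432^2\ell^3H/\varepsilon^2\ \ \text{(range)}.\tag{5}$$

The next two lemmas show that a test rarely accepts a wrong estimate. The first involves no mixing time.

**Lemma 2.** *Under Assumption 4, suppose that $\hat Z=Z$, that $Z$ is closed under $P_\theta$ and supports a stationary law $m_\theta$ of mean cost $c$, and that $m\varepsilon\ge4$. Then the restart test passes with $|\mu-c|>\varepsilon$ with probability at most $2^{-\ell}$.*

*Proof.* Condition on the first run, and suppose that $|\mu-c|>\varepsilon$. Put $b=m\varepsilon/4\ge1$ and, for a new run, $W_k=S_k-k\mu$. We claim that some $z\in Z$ satisfies

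$$\mathbb P_z\Big(\max_{k\le m}|W_k|>b\Big)>\frac12.$$

Suppose not, and start from any state of $Z$. Let $\sigma_0=0$, and let $\sigma_{i+1}$ be the first $k>\sigma_i$ with $|W_k-W_{\sigma_i}|>b$. Since $Z$ is closed, the strong Markov property gives $\mathbb P(\sigma_i\le m)\le2^{-i}$. The number $I$ of indices $i\ge1$ with $\sigma_i\le m$ thus has mean at most one.

The increments of $W$ are bounded by one, so $|W_m|\le I(b+1)+b$. Hence $\mathbb E_z|W_m|\le3b$ for every $z\in Z$. Averaging over $z\sim m_\theta$ gives $m|c-\mu|\le3b<m\varepsilon$, a contradiction.

The $\ell$ runs from the state given by the claim all stay within the bound with probability at most $2^{-\ell}$. ∎

**Lemma 3.** *For every fixed $b\ge H$,*

$$\mathbb P\big(R\le b,\ |D_m|>9\ell b\big)\le2^{1-\ell}.$$

*In particular, if $m\ge9\ell H/\varepsilon$, the range test passes with $|\mu-c|>\varepsilon$ with probability at most $2^{1-\ell}$.*

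*Proof.* By (4), the increments of $M$ are bounded by $1+2H\le3b$. Let $M'$ be $M$ stopped when it first falls more than $3b$ below its running maximum. Then $M'$ never falls more than $6b$ below its running maximum.

Let $\nu_0=0$, and let $\nu_{i+1}$ be the first $k>\nu_i$ with $M'_k\ge M'_{\nu_i}+6b$. After $\nu_i$, the process $M'-M'_{\nu_i}+6b$ is a nonnegative martingale started at $6b$. It reaches $12b$ with conditional probability at most $1/2$. Therefore $\mathbb P(\nu_\ell\le m)\le2^{-\ell}$.

From $\nu_i$ to $\nu_{i+1}$, the process gains at most $9b$. Outside the event $\{\nu_\ell\le m\}$, it follows that

$$M'_m\le M_0+9b(\ell-1)+6b\le9\ell b.$$

Now suppose that $R\le b$ and $D_m>0$. In the decomposition

$$D_k=(S_k-k\mu)+kD_m/m,$$

the first term has range at most $b$ and the second is increasing. Thus $D_i-D_k\le b$ for $i\le k$, and (4) gives $M_i-M_k\le3b$. The martingale is never stopped, so $D_m=M'_m$.

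This bounds the upper tail by $2^{-\ell}$. The lower tail is symmetric. For the last assertion, take $b=m\varepsilon/(9\ell)$. ∎

The range test is thus reliable from length about $H/\varepsilon$, although an accurate estimate may need length $H/\varepsilon^2$. This difference produces the second term of $T_2$.

## Appendix B: Analysis of Fit

Let $j_0$ be the least integer such that $\alpha:=2^{-dj_0}\le1/(16s^d)$. Call $q_j$ *accurate* if $\sup_\Theta|q_j-c|\le e_j$.

**Lemma 4.** *There is a constant $A_0=A_0(d,s)$ such that each call to Fit($j$) in epoch $n$ has the following property with conditional probability at least $1-6\cdot2^{-n}$.*

*(a) For the restart test, under Assumptions 1, 2, 4 and with $\hat Z=Z$: its output is accurate if it finishes, and it finishes if $A_0B^2n^3T_1(j+j_0)\le2^n$.*

*(b) For the range test, under Assumptions 1–3: it finishes with an accurate output if $A_0n^4T_2(j+j_0)\le2^n$.*

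*Proof.* **Local mixing times.** For each level-$j$ cell $Q$, let $H_Q$ be the least $x\ge1$ such that

$$\operatorname{vol}(Q\cap\{H>x\})\le\alpha\operatorname{vol}(Q).$$

If $i\ge1$ cells have $H_Q>x\ge1$, then $\operatorname{vol}\{H>x\}>i\alpha/N_j=i/N_{j+j_0}$. The $i$th largest $H_Q$ is therefore at most $\Phi(i/N_{j+j_0})$. Consequently,

$$\varepsilon_j^{-2}\sum_QH_Q\le T_1(j+j_0),\qquad\varepsilon_j^{-1}N_j\max_QH_Q\le T_2(j+j_0).\tag{6}$$

Call a stencil in $Q$ *slow* if one of its nodes has $H>H_Q$. Each node is uniform in its subcube, so a stencil is slow with probability at most $s^d\alpha\le1/16$.

**Exceptional events.** Call an exploration towards a given state a *trip*. Within the allotted time, at most $2^n$ cells are started, and the same bound holds for runs, tests and trips. We analyze each as if it were allowed to finish, and exclude the following events.

- A cell has more than $K/8$ slow stencils. By Hoeffding's inequality, this has probability at most $e^{-K/128}\le4^{-n}$.
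- A run is not regular. By Lemma 1, this has probability at most $2\cdot4^{-n}$.
- A test covered by Lemma 2 or Lemma 3 passes with error above $\varepsilon_j$. This has probability at most $2\cdot4^{-n}$.
- In case (a), a trip lasts more than $2B\ell$ steps. Each block of $2B$ steps reaches the target with conditional probability at least $1/2$, so this has probability at most $4^{-n}$.

The total probability is at most $6\cdot2^{-n}$. Assume from now on that none of these events occurs.

**Duration.** Let $m_Q$ be the relevant threshold in (5), with $H=H_Q$ and $\varepsilon=\varepsilon_j$. In a round with $m\ge m_Q$, every stencil that is not slow passes, and the cell is completed. The lengths used in $Q$ therefore sum to at most $2m_0+4m_Q$.

In case (a), we have $n\le m_0\le m_Q$. A test takes at most $m+\ell B(m+2B\ell)\le AnB^2m$ steps. Each round has $Ks^d$ tests, so the call takes at most

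$$AB^2n^3\varepsilon_j^{-2}\sum_QH_Q$$

steps. By (6), this is less than $2^n$ under the stated condition, if $A_0$ is large enough.

In case (b), the stated condition and (6) give, for large $A_0$,

$$9\ell\max_QH_Q/\varepsilon_j\le m_0\le\frac{2^n}{4Ks^dN_j}.\tag{7}$$

The call takes at most

$$Ks^d\sum_Q(2m_0+4m_Q)\le2^{n-1}+An^4T_1(j+j_0)<2^n$$

steps.

**Accuracy.** In the last round of a completed cell, at least $3K/4-K/8>K/2$ stencils pass and are not slow. In case (a), Lemma 2 applies almost surely to their nodes, because the nodes have absolutely continuous laws. In case (b), Lemma 3 applies by (7). All their estimates thus have error at most $\varepsilon_j$.

On $Q$, each one-dimensional Lagrange basis polynomial is bounded by $s^{s-1}$. The interpolation operator therefore has norm at most $s^{sd}$ for the maximum norm. It reproduces the Taylor polynomial of $c$ of degree $s-1$ at a corner of $Q$, whose error on $Q$ is at most $Ld^s\varepsilon_j$. Each of these stencils hence gives a polynomial whose error is at most

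$$s^{sd}(1+Ld^s)\varepsilon_j+Ld^s\varepsilon_j\le e_j.$$

They form a majority, so the median satisfies the same bound. ∎

## Appendix C: Proofs of Theorems 1 and 2

Epoch $n$ lasts $(n+1)2^n$ steps and ends at time $n2^{n+1}$. If it is the last epoch completed by time $t\ge4$, then

$$n\le\log t,\qquad2^n\ge\frac t{8\log t}.\tag{8}$$

Call an epoch *successful* if all its calls have the property in Lemma 4 and, for Algorithm 1, if $\hat Z=Z$.

For Algorithm 1, suppose that $2^{n-1}>2B\ell$. By the bound on trips, the initial exploration enters $Z$ in its first half and visits all of $Z$ in its second half, except with probability $(B+1)4^{-n}\le2^{-n}$. Since $Z$ is closed, this gives $\hat Z=Z$.

An epoch therefore fails with probability at most $7n2^{-n}$, provided $2^{n-1}>2B\ell$ in the case of Algorithm 1. By (8), this is at most $56\log^2t/t$. By the Borel–Cantelli lemma, almost surely all sufficiently late epochs are successful.

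**Proof of Theorem 1(ii).** Put $t'=t/(8A_0B^2\log^4t)$. If no $j\ge1$ satisfies $T_1(j+j_0)\le t'$, then $r_1(t')\ge2^{-sj_0}$. The claim then follows from (3) and $c-c^*\le1$.

Otherwise, let $j$ be the largest such level, so that $\varepsilon_j=2^{sj_0}r_1(t')$. By (8), the condition in Lemma 4(a) holds. For large $A_0$, it also implies $j\le n$ and $2^{n-1}>2B\ell$.

In a successful epoch, $J\ge j$ and $q_J$ is accurate. Whether or not Step 4 changes the iterate, we have $q_J(\theta_t)\le\min q_J+4\eta$. Hence

$$c(\theta_t)-c^*\le4J\varepsilon_J+2e_J\le A(1+L)\,n\,r_1(t').\tag{9}$$

Inequalities (3) and (8) give the result. ∎

**Proof of Theorem 1(i).** Work on the event that all late epochs are successful. Each $T_1(j)$ is finite, so Lemma 4(a) gives $J\to\infty$. Thus $\eta\to0$, and $e_J\le\eta$ in all late epochs.

In such an epoch, a change from $\theta$ to $y_n$ satisfies

$$c(y_n)\le q_J(y_n)+\eta\le q_J(\theta)-\eta\le c(\theta).$$

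This proves eventual monotonicity. The first inequality in (9) gives $c(\theta_t)\to c^*$. Accuracy also gives

$$\arg\min c\subseteq E\subseteq\{c\le c^*+4\eta\}.\tag{10}$$

Fix $k$, and let $Q_k$ be the first level-$k$ cell that contains a minimizer. It has finitely many predecessors, and on each of them the minimum of $c$ exceeds $c^*$. By (10), $Q_k$ is the first level-$k$ cell meeting $E$ in all late epochs.

Since cells inherit the order of their parents, $y_n\in Q_k$ for all large $n$. This holds for every $k$, so $(y_n)$ converges. The iterates are either eventually constant or follow a subsequence of $(y_n)$. They therefore converge, and their limit has cost $c^*$ by continuity. ∎

**Extension to $\mathbb R^d$ (Remark 1).** Make four changes:

- Explore with standard Gaussian parameters.
- Let Fit($j$) process the level-$j$ cells of $[-j,j]^d$.
- Start the cell order from any enumeration of the unit cubes.
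- Keep the iterate whenever it lies outside the fitted box.

The accuracy assertion of Lemma 4(a) is unchanged. A fixed level involves finitely many cells, each with finite $H_Q$, so the duration bound again gives $J\to\infty$.

The second inclusion in (10) still holds, and each fixed minimizer eventually belongs to $E$. The argument above then gives eventual monotonicity and the convergence of $y_n$ to a minimizer. If the iterate changes infinitely often, it has the same limit. Otherwise it eventually lies in the fitted box, and the rejections in Step 4 force its cost to equal $c^*$. ∎

**Proof of Theorem 2.** Put $t'=t/(8A_0\log^5t)$. As before, the bound is trivial unless some $j\ge1$ satisfies $T_2(j+j_0)\le t'$. Take the largest such $j$. Then $j\le n$, and in a successful epoch $q_1,\dots,q_j$ are all accurate.

By induction, $E_1,\dots,E_j$ contain every minimizer. Each point of $E_j$ therefore has cost at most $c^*+4e_j$. The later sets are nonempty compact subsets of $E_j$, whatever the quality of the later fits. Thus

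$$c(\theta_t)-c^*\le4e_j\le A(1+L)r_2(t').$$

Inequality (3) absorbs the constant in $t'$. The last assertion follows from $r_2\to0$, the continuity of $c$ and the compactness of $\Theta$. ∎

## Appendix D: Proof of Theorem 3

Take $\mathscr X=\{0,1\}$, $C(x)=x$ and $X_0=1$. Given functions $c$ and $H$, let the chain redraw its state from the Bernoulli law of mean $c(\theta)$ with probability $1/H(\theta)$, and otherwise stay put. Its stationary distribution is unique, and

$$P_\theta^kC(x)-c(\theta)=\big(1-1/H(\theta)\big)^k\big(x-c(\theta)\big).$$

Hence its stationary cost is $c$, and (2) holds.

Choose $j\ge1$ with $\varepsilon_j=2^{-s}r_a(t)$, so that $t<T_a(j)$. Write $N=N_j$ and $N'=N_{j+1}\ge2N$. Let $U_1,\dots,U_{N'}$ be the interiors of the level-$(j+1)$ cells.

Let $\varphi_i$ be a rescaled copy of a fixed smooth bump, supported in $U_i$, with values in $[0,1]$ and maximum one. Put $\delta=b\varepsilon_j$. We choose $b=b(d,s)\le1/16$ so small that all derivatives of order $s$ of $\delta\varphi_i$ are bounded by one.

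We compare a reference model of constant cost $c_0$ with alternatives of cost $c_i=c_0-\delta\varphi_i$. In alternative $i$, an iterate outside $U_i$ has gap $\delta$.

Under the reference model, let $t_i$ be the expected number of probes in $U_i$ before time $t$. Call $i$ *admissible* if $\mathbb P_0(\theta_t\in U_i)\le1/2$. At most one index is not admissible. It suffices to find an admissible $i$ for which the two laws of the history up to time $t$ are within $1/4$ in total variation. The history includes the algorithm's random choices.

**Case 1: $t<2T_1(j)$.** This case always applies when $a=1$. Take $c_0=1/2$. In all models, set $H=H_i:=\Phi(i/N')$ on $U_i$, and $H=1$ on cell boundaries. If $H_i>\Phi(u)$, then $i/N'<u$, so $\Phi$ is a profile.

The $H_i$ are nonincreasing. Keeping only the indices that are multiples of $2^d$, we obtain

$$\sum_{i\text{ admissible}}H_i\ge\sum_{i=2}^{N'}\Phi(i/N')\ge\sum_{i=1}^N\Phi(i/N)=\varepsilon_j^2T_1(j).$$

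Since $\sum_it_i\le t$, some admissible $i$ satisfies $t_i/H_i\le2\varepsilon_j^{-2}$.

In $U_i$, the probabilities of changing state under the two models differ by at most $\delta/H_i$. Under the alternative, this probability lies in $[1/(4H_i),3/(4H_i)]$. Outside $U_i$, the kernels agree. We use the inequality

$$\mathrm{KL}\big(\mathrm{Ber}(v)\,\|\,\mathrm{Ber}(v')\big)\le\frac{(v-v')^2}{v'(1-v')}.$$

With the chain rule, it bounds the relative entropy of the histories by $16\delta^2t_i/H_i\le32b^2$. Pinsker's inequality then bounds their total variation distance by $4b\le1/4$.

At least half of the cells have $H\le\Phi(1/2)$. Exploration therefore changes the state with probability at least $1/(8\Phi(1/2))$ at each step, which gives $B\le\lceil8\Phi(1/2)\rceil$.

**Case 2: $t\ge2T_1(j)$.** Then $a=2$, and $t<T_2(j)$ implies

$$t<2\varepsilon_j^{-1}N\Phi(1/N).$$

Take $c_0=1$, so that the reference chain stays in state 1 forever. In alternative $i$, set $H=\Phi(1/N)$ on $U_i$ and $H=1$ elsewhere. Since $\operatorname{vol}(U_i)\le1/N$, the function $\Phi$ is a profile.

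There are at least $N$ admissible indices, so one of them has $t_i\le t/N$. Run both models with the same random choices of the algorithm. Their histories agree until the alternative chain leaves state 1. This can happen only at a probe in $U_i$, with probability at most $\delta/\Phi(1/N)$ each time. The total variation distance is thus at most

$$\frac{\delta\,t_i}{\Phi(1/N)}\le2b\le\frac14.$$

In both cases, alternative $i$ has gap $\delta=b2^{-s}r_a(t)$ with probability at least $1/4$. ∎
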